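# A Polylogarithmic Guarantee for Robust Inventory Control in Stationary Supply Networks with Linear Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much is lost when a supply network is controlled by robust optimization instead of dynamic programming. The network may have any topology, lead times, several suppliers, several items, and capacities on its links. We assume stationary data, linear costs, backlogging, unlimited storage, some spare capacity, and demands driven by independent, zero-mean, bounded deviations. One second-order cone program of polynomial size defines a policy that is always feasible and uses only the centers and ranges of the demands. Let $M$ bound the dimensions and the numerical data, and suppose that each scaled deviation has mean absolute value at least $\rho\ge 1/M$. If lead times are synchronous, as in trees and layered networks, the policy's long-run average cost in excess of the nominal cost is within a factor $O(\rho^{-2}\log^2M)$ of that of the best adaptive policy that knows the distribution. For arbitrary lead times the same factor holds for the total cost, provided that stock in transit pays holding cost. In the minimax problem one may take $\rho=1$. The proof extracts a linear rule from an arbitrary policy and runs it in slow motion, which trades a need for more capacity against a bounded increase in stock. A multi-item example shows that the order $\log^2M$ is exact for this policy.

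## 1. Introduction

Clark and Scarf (1960) solved the serial inventory problem by dynamic programming. For more general networks the recursion has too many states. Bertsimas and Thiele (2006) proposed to replace it by a deterministic problem with budgets of uncertainty, which stays tractable for every topology and reduces to a nominal problem with modified demand. Their evidence on performance was numerical: a comparison with dynamic programming at one station, and with myopic policies on two small networks. This leaves open whether any tractable robust formulation is provably close to the stochastic optimum on a general network.

Later work on robust inventory control mostly uses another benchmark, the best worst-case cost over an uncertainty set. Bienstock and Özbay (2008) compute min-max base-stock levels. Ben-Tal et al. (2004, 2009) introduce affine policies and apply them to supply chains. Bertsimas et al. (2010) prove that affine policies are min-max optimal for one-dimensional systems with interval uncertainty, and El Housni and Goyal (2021) obtain a logarithmic ratio for two-stage covering problems with budget sets. Two papers are closer to our question. Bertsimas et al. (2011) bound the total cost of finitely adaptable solutions against the stochastic optimum in covering problems. Kuhn et al. (2011) estimate the loss of linear decision rules instance by instance, with no a priori ratio.

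Guarantees against the stochastic optimum in inventory theory have been obtained one structure at a time. They cover serial and assembly systems (Levi et al. 2017), networks without lead times (DeValve and Myles 2025), one warehouse serving several retailers (Hu 2026a), and one station with two suppliers (Hu 2026b). These results have small constants and allow more general demand than ours. We know of no guarantee for networks that combine arbitrary depth, several suppliers, lead times and hard capacities.

This paper gives such a guarantee. Throughout, data are stationary, costs are linear, unmet demand is backlogged, storage is unlimited, and deviations are independent, bounded and centered. The parameters $M$ and $\rho$ are defined in §2.1, where we also require some spare capacity. Our contributions are the following.

1. We give a robust formulation of polynomial size. The resulting policy is affine in a modified demand sequence, and it meets every constraint on every demand path.

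2. We prove that this policy is within a factor $O(\rho^{-2}\log^2M)$ of every adaptive policy. For synchronous networks, the factor applies after the nominal cost has been subtracted from both sides. For all other networks it applies to the total cost, if stock in transit is charged.

3. We show that, in our general model, the order $\log^2M$ cannot be improved for this policy.

The central step is a change of time scale. From any policy one can extract a linear rule that is feasible for a very small budget of uncertainty. This alone says nothing about cost, because the rule violates the capacities under any realistic budget. We therefore run the rule $T$ times more slowly. Fluctuations of shipments shrink by a factor $\sqrt T$, fluctuations of stock grow by a factor $\sqrt T$, and mean flows do not change. A polylogarithmic $T$ suffices.

Several ingredients are borrowed. Ellipsoidal protection is due to Ben-Tal and Nemirovski (2000). Linear smoothing of orders is classical; see Graves et al. (1998) and, recently, Caldentey et al. (2026). Testing a policy against the noise underlies the dual rules of Kuhn et al. (2011), and our bound on the resulting coefficients is a relative of the level-one inequality of Talagrand (1996). Chen et al. (2008) and Ben-Tal et al. (2009) give other ways to treat demand that leaves the uncertainty set. The square-root scaling is familiar from Brownian network models (Harrison 1988).

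**Structure of the Paper.** Section 2 defines the model and the formulation. Section 3 illustrates it at one station. Section 4 proves the guarantee. Section 5 discusses implementation and sharpness, and §6 concludes.

## 2. The Robust Optimization Approach

### 2.1. Uncertainty Structure

There are $N$ installations, indexed by $i$, and $E$ links, indexed by $e$. Shipments $u(t)\in\mathbb R^E$ are chosen at the start of period $t\ge0$, before the demand $w(t)$ is seen. The stock at the end of the period is

$$x_i(t)=x_i(t-1)+\sum_eA_{ie}\,u_e(t-L_{ie})-w_i(t),\tag{1}$$

where the $L_{ie}$ are nonnegative integers. An ordinary link from $i$ to $i'$ has $A_{ie}=-1$, $L_{ie}=0$, $A_{i'e}=1$, and lead time $L_{i'e}$. A link from an outside supplier has only the positive entry. We allow any real matrix $A$, so several items and assembly operations are included.

Shipments must satisfy $K$ linear constraints $Gu(t)\le g$. These include $-u_e(t)\le0$ for every $e$, and may include individual or shared capacities. We write $A_i$ and $G_k$ for rows.

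Demand is

$$w(t)=\bar w+\sum_{s=1}^S\hat w^s z_s(t),\qquad z_s(t)\in[-1,1].$$

In the interval model of Bertsimas and Thiele, $\hat w^s$ has a single nonzero entry, at sink $s$. General vectors allow correlation between sinks. Demand occurs only at sinks, where it may be backlogged. Every other installation must keep $x_i(t)\ge0$.

Let $\mathcal P$ be the set of laws under which the $z_s(t)$ are independent with mean zero. Let $\mathcal P_\rho$ be the subset on which $\mathbb E|z_s(t)|\ge\rho$ for all $s$ and $t$. For example, uniform deviations have $\rho=1/2$.

A policy $\pi$ chooses a deterministic initial stock and pipeline. It then chooses each $u(t)$ from the past deviations and independent randomization, and it must satisfy the constraints almost surely. Its cost under $P\in\mathcal P$ is

$$J(\pi,P)=\limsup_{n\to\infty}\frac1n\sum_{t<n}\mathbb E\Big[c\cdot u(t)+\sum_i\max\big(h_ix_i(t),-p_ix_i(t)\big)\Big].$$

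We set $p_i=h_i$ where backlog is forbidden, and write $\eta_i=\min(h_i,p_i)$. The optimum is $J^*(P)=\inf_\pi J(\pi,P)$. A *nominal flow* is a vector $f$ with $Af=\bar w$ and $Gf\le g$. The *nominal cost* $J_{\rm nom}$ is the minimum of $c\cdot f$ over nominal flows.

**Assumption 2.1 (Scale and Spare Capacity).** The number $M\ge4$ is a power of two such that:

(a) $N$, $E$, $S$, $K$ and all $L_{ie}$, $|A_{ie}|$, $|\hat w^s_i|$ are at most $M$, and some $|\hat w_i^s|$ is at least $1/M$.

(b) All $c_e$, $h_i$, $p_i$ lie in $[1/M,M]$.

(c) For each $s$ there are vectors $f^{s,+}$ and $f^{s,-}$, with entries at most $M$, such that $Gf^{s,\pm}\le g$ and $Af^{s,\pm}=\bar w\pm\hat w^s/M$.

Part (c) says that the network can absorb a small permanent shift of demand. It need not be able to keep up with the largest demand.

### 2.2. Clocks

A *clock* assigns integer offsets $d_i,d_e,d_s\in[-M,M]$ to installations, links and deviations. We require that $d_i=d_s$ whenever $\hat w_i^s\ne0$, and that links appearing in the same row of $G$ have the same offset. Define

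$$\Delta_{ie}=L_{ie}+d_e-d_i,\qquad \tau_e=\sum_i\eta_i\,|A_{ie}\Delta_{ie}|.$$

Thus $\tau_e$ prices the time that link $e$ gains or loses against the clock. The zero clock is always allowed. Under it, $\tau_e$ is at most the cost of holding one unit at its destination for the duration of the trip.

The network is *synchronous* if some clock gives $\tau=0$. Consider a single item with individual link capacities and one deviation per sink. For large enough $M$, the network is then synchronous whenever forward and backward lead times balance around every undirected cycle of installations. This covers all trees, and all layered networks whose lead times depend only on the layer. Links from outside suppliers may have arbitrary lead times.

Fix any clock. Let $Q_e(t)$ denote cumulative shipments on link $e$, and put

$$\tilde u_e(n)=u_e(n+d_e),\qquad \tilde z_s(n)=z_s(n+d_s),$$

$$\tilde x_i(n)=x_i(n+d_i)+\sum_eA_{ie}\big[Q_e(n+d_e)-Q_e(n+d_e-\Delta_{ie})\big].\tag{2}$$

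Up to sign, the bracket is a sum of $|\Delta_{ie}|$ consecutive shipments. Since $d_e-\Delta_{ie}=d_i-L_{ie}$, Equation (1) becomes

$$\tilde x(n)-\tilde x(n-1)=A\tilde u(n)-\bar w-\sum_s\hat w^s\tilde z_s(n),\qquad G\tilde u(n)\le g.\tag{3}$$

The lead times have disappeared from the dynamics. They now only restrict what is known when $\tilde u_e(n)$ is chosen.

### 2.3. The Robust Formulation

We fix the memory and the budget of uncertainty as

$$H=M^{30},\qquad \Omega=7\sqrt{\ln H}.$$

**Definition 2.2 (Response).** A *response* is a family of vectors $U_s(j)\in\mathbb R^E$, $j=0,\dots,H$, such that $U_s(0)=0$ and

$$U_{se}(j)=0\quad\text{for } j\le d_s-d_e+1.\tag{4}$$

It is *complete* if $AU_s(H)=\hat w^s$ for all $s$. It is *dyadic* if it is affine in $j$ between consecutive points of $0,1,2,4,\dots,H$.

Here $U_s(j)$ is the cumulative shipment caused by a unit deviation of type $s$ and age $j$. Define arrays indexed by $s$ and $1\le j\le H$:

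$$\phi_k(U)=\big(G_k(U_s(j)-U_s(j-1))\big)_{s,j},\qquad \psi_i(U)=\big(A_iU_s(j)-\hat w^s_i\big)_{s,j}.$$

Let $\Phi_k(U)$ and $\Psi_i(U)$ be their Euclidean norms. The robust problem is

$$\begin{aligned}Z=\min\quad&(c+\tau)\cdot f+\Omega\sum_i\eta_i\Psi_i(U)\\ \text{subject to}\quad&Af=\bar w,\\ &G_kf+\Omega\,\Phi_k(U)\le g_k\quad\text{for all }k,\\ &U\text{ is a complete dyadic response.}\end{aligned}\tag{5}$$

Each constraint and each stock level is protected separately against deviations in a ball of radius $\Omega$. Lemma 4.5 shows that (5) is feasible. The minimum is attained, because the objective bounds $f$ and the nonnegativity rows then bound $U$.

## 3. The Single-Station Case

We illustrate (5) with one sink and one supplier, ignoring the dyadic restriction. Let the lead time be $L$ and the capacity $\bar w+\nu$, with $0<\nu\le\bar w$ and $h\le p$. Take $d_e=0$ and $d_i=d_s=L$.

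Condition (4) forces $U(j)=0$ for $j\le L+1$. Let $U$ then rise linearly to $\hat w$ over $T$ ages, so that each deviation is replaced in $T$ equal installments. This gives

$$\Phi=\hat w/\sqrt T,\qquad \Psi\le\hat w\sqrt{L+T}.$$

For $T=1$ we obtain a base-stock rule with safety stock $\Omega\hat w\sqrt{L+1}$. This is the square-root growth that Bertsimas and Thiele derive for their budgets. That rule is infeasible if $\Omega\hat w>\nu$. Feasibility is restored by taking $T\ge(\Omega\hat w/\nu)^2$, at the price of more stock.

Thus a larger budget can be met with the same capacity by responding more slowly. We now show that this exchange works in every network, starting from the response of an optimal policy.

## 4. The Network Case

### 4.1. The Modified Demand

A *filter* is an array $v(s,\ell)$ supported on $|\ell|<2H$. It acts on a sequence $y$ by $(v*y)(t)=\sum_{s,\ell}v(s,\ell)y_s(t-\ell)$. We order the pairs $(t,s)$ lexicographically, and cut the periods $t\ge0$ into *blocks* of length $4H$.

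**Lemma 4.1 (Censoring).** *Let $\varepsilon_s(t)\in[-1,1]$ be independent with mean zero, and zero for $t<0$. For any family of at most $2M$ filters there are variables $\chi_s(t)\in\{0,1\}$ such that:*

(a) *$\chi_s(t)$ is a function of the $\varepsilon$'s that precede $(t,s)$ in its block.*

(b) *$|(v*\chi\varepsilon)(t)|\le(\Omega-1)\|v\|$ for every filter $v$ of the family, every integer $t$, and every realization.*

(c) *Each block contains a zero of $\chi$ with probability at most $H^{-3}$.*

*Proof.* Normalize the nonzero filters to $\|v\|=1$, and let $\theta=\sqrt{10\ln H}$. A given block contributes to $(v*\varepsilon)(t)$ for at most $8H$ values of $t$. Go through the pairs of the block in order, and track the partial sum of each such contribution. Set $\chi=1$ up to and including the first pair at which some partial sum exceeds $\theta$ in absolute value. Set $\chi=0$ for the rest of the block. This gives (a).

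Each block then contributes at most $\theta+1$ in absolute value to $(v*\chi\varepsilon)(t)$, and at most two blocks contribute. Since $\ln H>41$, we have $2\theta+2\le\Omega-1$. This gives (b).

By the maximal form of the inequality of Hoeffding (1963), one tracked sum ever exceeds $\theta$ in absolute value with probability at most $2e^{-\theta^2/2}=2H^{-5}$. There are at most $16MH$ tracked sums, and $32M\le H$. This gives (c). $\square$

We now define the robust policy ROB from an optimal solution $(f,U)$ of (5).

Apply Lemma 4.1 with $\varepsilon=z$ to $K+N$ filters. The filter of row $k$ places the $(s,j)$ entry of $\phi_k(U)$ at lag $j-1+d_e-d_s$, where $d_e$ is the common offset of the links in that row. The filter of installation $i$ places the $(s,j)$ entry of $\psi_i(U)$ at lag $j-1+d_i-d_s$.

The *modified deviations* are

$$z'_s(t)=\chi_s(t)z_s(t)+\kappa_s(t),\qquad q_s(t)=\sum_{t'\le t}\big(z_s(t')-z'_s(t')\big),$$

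where $\kappa_s(t)$ is the point of $[-1/H,1/H]$ nearest to $q_s(t-1)$. All these quantities are zero for $t<0$. Thus censored demand is recorded in an account $q$ and released slowly. The policy ships

$$\tilde u(n)=f+\sum_s\sum_{j=1}^H\big(U_s(j)-U_s(j-1)\big)\,z'_s(n+d_s+1-j).\tag{6}$$

Its initial pipeline carries the flow $f$. Its initial stock is $x_i^0=y_i$ if $h_i\le p_i$, and $x_i^0=-y_i$ otherwise, where

$$y_i=\Omega\Psi_i(U)+\sum_e|A_{ie}\Delta_{ie}|\,f_e .$$

**Theorem 4.2 (Cost of the Robust Policy).** *The policy ROB is nonanticipative and satisfies all constraints on every demand path. For every $P\in\mathcal P$,*

$$|J(\mathrm{ROB},P)-Z|\le M^{-3}.$$

*Proof.* By (4), the shipment $u_e(t)=\tilde u_e(t-d_e)$ involves only modified deviations of periods before $t$.

Each of our filters has at most $SH\le H^2$ nonzero entries, so $|v*\kappa|\le\|v\|$. With Lemma 4.1(b) this gives $|v*z'|\le\Omega\|v\|$. Hence

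$$|G_k(u(t)-f)|\le\Omega\Phi_k(U)\le g_k-G_kf.$$

So $Gu(t)\le g$. The nonnegativity rows also give $|u_e(t)-f_e|\le f_e$.

Let $x'$ be the stock that these shipments would produce if $z$ were replaced by $z'$. Apply (2) and (3) to $x'-x^0$ and $u-f$, both of which vanish at negative times. Sum (3) and use completeness. We find that $x_i'(t)-x_i^0$ is the sum of two terms:

- the output of the filter of installation $i$ on $z'$, which is at most $\Omega\Psi_i(U)$ in absolute value;
- the bracket terms of (2), which are at most $\sum_e|A_{ie}\Delta_{ie}|f_e$ in absolute value.

Therefore $|x_i'(t)-x_i^0|\le y_i$, and $x'_i$ never changes sign. The actual stock is $x=x'-\sum_s\hat w^sq_s$. Away from the sinks it equals $x'$, which is nonnegative there. This proves feasibility.

It remains to bound the account. Fix $s$ and let $\delta=H^{-3}$. We have

$$|q_s(t)|\le(|q_s(t-1)|-1/H)^++1-\chi_s(t).$$

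Let $4HY_b$ be the value of $|q_s|$ just before block $b$. Let $I_b$ indicate that block $b$ contains a zero of $\chi$, and put $Y_b^-=(Y_b-1/H)^+$. Then $Y_{b+1}\le Y^-_b+I_b$, where $I_b$ is independent of $Y_b$ and has mean at most $\delta$. Since $Y_b^2\ge(Y^-_b)^2+2Y^-_b/H$,

$$\mathbb EY_{b+1}^2\le\mathbb E(Y^-_b)^2+2\delta\,\mathbb EY^-_b+\delta\le\mathbb EY_b^2-\mathbb EY^-_b/H+\delta.$$

Summing over $b$ shows that $\mathbb EY_b^2\le b\delta$, and that the running averages of $\mathbb EY^-_b$ are at most $H\delta$. Within block $b$ we have $|q_s|\le4H(Y_b+I_b)$. So $\mathbb E|q_s(t)|=O(\sqrt t)$, and the long-run average of $\mathbb E|q_s(t)|$ is at most $4H(H\delta+2\delta)\le12/H$.

The first estimate implies that $\mathbb Ez'_s(t)$ has long-run average zero. Both $u-f$ and $x'-x^0$ are finite moving averages of $z'$, and $x'_i$ has constant sign. So the average cost of $(u,x')$ is exactly $c\cdot f+\sum_i\eta_iy_i=Z$. By the second estimate, replacing $x'$ by $x$ changes this cost by at most $12NSM^2/H\le M^{-3}$. $\square$

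### 4.2. The Response of an Arbitrary Policy

Fix $P\in\mathcal P_\rho$ with $\rho>0$, and a policy $\pi$ with $J(\pi,P)<\infty$. The policy need not reach a steady state, so we use a generalized average. Fix a Banach limit $\mathrm{LIM}$. For a random sequence $Y$ such that $\mathbb E|Y(t)|$ has bounded running averages, put

$$\langle Y\rangle=\mathop{\mathrm{LIM}}_n\ \frac1n\sum_{t\ge0}\Big(1-\frac1n\Big)^t\,\mathbb EY(t).$$

This functional is linear and monotone. It is unchanged by time shifts and by altering finitely many terms. It is at most the upper limit of the running averages of $\mathbb EY(t)$. By Assumption 2.1(b), it applies to $u$, to $x$, and to their products with bounded sequences.

Define the mean flow and the mean holding and shortage cost of $\pi$ by

$$f^\pi=\langle u\rangle,\qquad R^\pi=\Big\langle\sum_i\max(h_ix_i,-p_ix_i)\Big\rangle .$$

Averaging (1) shows that $f^\pi$ is a nominal flow. Moreover, $c\cdot f^\pi+R^\pi\le J(\pi,P)$. Put

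$$\sigma_k=g_k-G_kf^\pi,\qquad m_i=\langle|x_i|\rangle+\sum_e|A_{ie}\Delta_{ie}|f^\pi_e,\qquad \omega_i=\Big(\sum_s(\hat w_i^s)^2\Big)^{1/2}.$$

By (2) and the definition of $\tau$,

$$\langle|\tilde x_i|\rangle\le m_i,\qquad \sum_i\eta_im_i\le R^\pi+\tau\cdot f^\pi.\tag{7}$$

**Lemma 4.3 (Unavoidable Stock).** *For every $i$, $\langle|x_i|\rangle\ge\rho\,\omega_i/3$.*

*Proof.* We have $x_i(t)=Y-\sum_s\hat w_i^sz_s(t)$, with $Y$ independent of $z(t)$. If $z^*$ is an independent copy of $z(t)$, the triangle inequality gives

$$2\,\mathbb E|x_i(t)|\ge\mathbb E\Big|\sum_s\hat w^s_i\,(z_s(t)-z^*_s)\Big|.$$

The differences are independent and symmetric, with mean absolute value at least $\rho$. Condition on their signs and apply Jensen's inequality. Then use Khintchine's inequality, $\mathbb E|\sum_s\pm a_s|\ge\|a\|/\sqrt2$ for independent uniform signs (Szarek 1976). The right-hand side is at least $\rho\,\omega_i/\sqrt2$. $\square$

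**Lemma 4.4 (Extracting a Response).** *Let $\Lambda=6\Omega/\rho$. There is a response $U$, not necessarily complete or dyadic, with $\Phi_k(U)\le\Lambda\sigma_k$ for all $k$ and $\Psi_i(U)\le\Lambda m_i$ for all $i$.*

*Proof.* Suppose not. As $U$ ranges over all responses, the tuple of arrays $(\phi_k(U),\psi_i(U))_{k,i}$ ranges over an affine subspace. This subspace misses the product of the closed balls of radii $\Lambda\sigma_k$ and $\Lambda m_i$. By strict separation there are arrays $v_k$ and $v_i$ such that

$$\sum_kv_k\cdot\phi_k(U)+\sum_iv_i\cdot\psi_i(U)=\lambda>\Lambda B\quad\text{for every response }U,\tag{8}$$

where $B=\sum_k\sigma_k\|v_k\|+\sum_im_i\|v_i\|$.

The components $U_s$ vary independently. So the terms with index $s$ in (8) add up to a constant $\lambda_s$. If $\lambda_s<0$, set all entries of the $v$'s with index $s$ to zero. This raises $\lambda$ and does not raise $B$. We may thus assume that $\lambda_s\ge0$ for all $s$.

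*A bounded test sequence.* Extend the arrays to both signs of the lag, with zeros elsewhere:

$$\bar v_k(s,\ell)=v_k(s,|\ell|+1)\quad(|\ell|<H),\qquad \bar v_i(s,\ell)=\begin{cases}v_i(s,\ell+1),&0\le\ell<H,\\-v_i(s,-\ell),&-H\le\ell<0.\end{cases}$$

Each norm grows by a factor of at most $\sqrt2$. Let

$$\varepsilon_s(t)=\tfrac12\big(\operatorname{sgn}z_s(t)-\mathbb E\operatorname{sgn}z_s(t)\big).$$

Apply Lemma 4.1 to $\varepsilon$ and to the filters that place $\bar v(s,\ell)$ at lag $\ell-d_s$. Put $\zeta=\chi\varepsilon$ and $\tilde\zeta_s(n)=\zeta_s(n+d_s)$. For each of our arrays,

$$|(\bar v*\tilde\zeta)(n)|\le\sqrt2\,\Omega\,\|v\|.\tag{9}$$

By Lemma 4.1(a) and independence, $\zeta_s(t)$ has mean zero. It is also uncorrelated with $u(t')$ for $t'\le t$, and with $z_{s'}(t')$ for $(t',s')\ne(t,s)$. Finally,

$$\mathbb E[z_s(t)\zeta_s(t)]=\tfrac12\,\mathbb P(\chi_s(t)=1)\,\mathbb E|z_s(t)|,$$

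so $\rho_s:=\langle z_s\zeta_s\rangle\ge\rho/4$.

*The response to the test sequence.* Averaging over $n$, define

$$C^u_s(\ell)=\langle\tilde u(n)\tilde\zeta_s(n-\ell)\rangle,\qquad C^x_s(\ell)=\langle\tilde x(n)\tilde\zeta_s(n-\ell)\rangle.$$

Then $C^u_{se}(\ell)=0$ for $\ell\le d_s-d_e$. By (3) and shift invariance,

$$C^x_s(\ell)-C^x_s(\ell-1)=AC^u_s(\ell)-\rho_s\hat w^s\mathbf 1_{\{\ell=0\}}.$$

Negative lags can occur, because some links act late on the clock. We fold them onto positive ages by setting

$$U_s(j)=\rho_s^{-1}\sum_{|\ell|<j}C^u_s(\ell).$$

This satisfies (4), so it is a response. For $j\ge1$, telescoping gives

$$\rho_s\big(AU_s(j)-\hat w^s\big)=C_s^x(j-1)-C_s^x(-j).$$

Insert this response in the terms of (8) with index $s$, multiply by $\rho_s$, and sum over $s$. We obtain

$$\sum_s\rho_s\lambda_s=\sum_k\big\langle (G_k\tilde u)\,(\bar v_k*\tilde\zeta)\big\rangle+\sum_i\big\langle\tilde x_i\,(\bar v_i*\tilde\zeta)\big\rangle.$$

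Since $\tilde\zeta$ has mean zero, we may replace $G_k\tilde u$ by $G_k\tilde u-g_k$. This sequence is nonpositive and has average $-\sigma_k$. By (7) and (9), the right-hand side is therefore at most $\sqrt2\,\Omega B$. The left-hand side is at least $\rho\lambda/4$. Hence $\lambda\le\Lambda B$, which contradicts (8). $\square$

The response of Lemma 4.4 respects the constraints for the budget $1/\Lambda$. Problem (5) asks for the budget $\Omega$. The next lemma closes this gap without adding capacity.

### 4.3. Slowing Down a Response

Let $f^\circ$ be the average of the $2S$ vectors in Assumption 2.1(c). It is a nominal flow. Write $\sigma_k^\circ=g_k-G_kf^\circ$.

**Lemma 4.5 (Time Dilation).** *Let $U$ be a response, and let $T$ be a power of two with $4\le T\le H/2$. There is a complete dyadic response $V$ such that, for all $k$ and $i$,*

$$\Phi_k(V)\le\frac{4\,\Phi_k(U)}{\sqrt T}+\frac{2M^2\sigma_k^\circ}{\sqrt H},\qquad \Psi_i(V)\le\sqrt T\,\big(2\Psi_i(U)+\omega_i\big).$$

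*In particular, taking $U=0$ shows that (5) is feasible with $f=f^\circ$.*

*Proof.* Let $\gamma^s=M(f^{s,+}-f^{s,-})/2$, so that $A\gamma^s=\hat w^s$. The quantity $|G_k\gamma^s|$ is at most $M/2$ times the sum of the slacks of $f^{s,+}$ and $f^{s,-}$ in row $k$. Hence

$$\sum_s|G_k\gamma^s|\le MS\sigma_k^\circ\le M^2\sigma_k^\circ.\tag{10}$$

Write $H=2^{r^*}T$, and fix $s$. For $0\le r<r^*$, let $W_r$ be the average of $U_s(j)$ over $2^r\le j<2^{r+1}$. Put $W_{-1}=0$ and $W_{r^*}=\gamma^s$. Define

$$V_s(j)=0\quad(j\le T/2),\qquad V_s(2^rT)=W_r\quad(-1\le r\le r^*),$$

and interpolate linearly. For $0\le r\le r^*$, *piece* $r$ consists of the $2^{r-1}T$ ages in $(2^{r-1}T,\,2^rT]$.

On a piece $r<r^*$, the vector $V_s(j)$ combines vectors $U_s(j')$ with $j'<2^{r+1}\le2^{r-1}T<j$. So (4) is inherited there. On the last piece $j>H/2\ge2M+1$, and (4) imposes nothing. Thus $V$ is a complete dyadic response.

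*Stock.* Fix $i$ and let $X_r=A_iW_r-\hat w^s_i$. Then $X_{-1}=-\hat w_i^s$ and $X_{r^*}=0$. On piece $r$, the square of $A_iV_s(j)-\hat w_i^s$ is at most $X_{r-1}^2+X_r^2$. Adding the first $T/2$ ages gives

$$\begin{aligned}\sum_j(A_iV_s(j)-\hat w_i^s)^2&\le T(\hat w^s_i)^2+\frac{3T}2\sum_{0\le r<r^*}2^rX_r^2\\&\le T(\hat w^s_i)^2+\frac{3T}2\sum_j(A_iU_s(j)-\hat w_i^s)^2,\end{aligned}$$

where the last step is Jensen's inequality. Summing over $s$ proves the bound on $\Psi_i$.

*Shipments.* Fix $k$ and let $a_j=G_k(U_s(j)-U_s(j-1))$. Piece $r$ contributes

$$\frac{\big(G_k(W_r-W_{r-1})\big)^2}{2^{r-1}T}$$

to $\Phi_k(V)^2$. For $r<r^*$ we have

$$|G_k(W_r-W_{r-1})|\le\sum_{2^{r-1}<j<2^{r+1}}|a_j|.$$

By the Cauchy–Schwarz inequality, the contribution is at most $4/T$ times the sum of $a_j^2$ over that range. Each $j$ lies in at most two ranges. So these pieces contribute at most $(8/T)\sum_ja_j^2$ in all.

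For the last piece, $(G_kW_{r^*-1})^2\le(H/T)\sum_ja_j^2$. Its contribution is therefore at most $(4/H)(G_k\gamma^s)^2+(4/T)\sum_ja_j^2$. Summing over $s$ and using (10) gives

$$\Phi_k(V)^2\le\frac{12}{T}\,\Phi_k(U)^2+\frac{4M^4(\sigma^\circ_k)^2}{H}.$$

This proves the bound on $\Phi_k$. Finally, $\Omega^2=1470\ln M$ and $M\ge4$, so

$$2\Omega M^2/\sqrt H\le M^{-9}.\tag{11}$$

This gives the feasibility claim. $\square$

### 4.4. The Performance Guarantee

We can now state the main result.

**Theorem 4.6 (Comparison with Any Policy).** *Let Assumption 2.1 hold and fix any clock. Let $1/M\le\rho\le1$, and put*

$$\alpha=1300\,\Omega^4/\rho^2=O(\rho^{-2}\log^2M).$$

*For every $P\in\mathcal P_\rho$ and every policy $\pi$ with $J(\pi,P)<\infty$,*

$$\sup_{P'\in\mathcal P}J(\mathrm{ROB},P')\ \le\ c\cdot f^\pi+\alpha\,\big(R^\pi+\tau\cdot f^\pi\big).$$

*Proof.* Take $U$ from Lemma 4.4. Let $T$ be the power of two with

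$$64\,\Omega^2\Lambda^2\le T<128\,\Omega^2\Lambda^2.$$

Then $4\le T<4608\,\Omega^4M^2\le H/2$. Take $V$ from Lemma 4.5, and set

$$f=(1-M^{-9})f^\pi+M^{-9}f^\circ.$$

We have $Af=\bar w$. By Lemma 4.5 and (11),

$$\Omega\Phi_k(V)\le\tfrac12\sigma_k+M^{-9}\sigma_k^\circ\le g_k-G_kf.$$

So $(f,V)$ is feasible in (5).

Lemma 4.3 gives $\omega_i\le\Lambda m_i$, and we have $\sqrt T\le12\,\Omega\Lambda$. Therefore

$$\Omega\Psi_i(V)\le36\,\Omega^2\Lambda^2m_i=1296\,\Omega^4\rho^{-2}m_i.$$

Since $|\Delta_{ie}|\le3M$, we have $c_e+\tau_e\le4M^4$, and so $(c+\tau)\cdot f^\circ\le4M^6$. With (7), we obtain

$$Z\le(c+\tau)\cdot f^\pi+4M^{-3}+1296\,\Omega^4\rho^{-2}\big(R^\pi+\tau\cdot f^\pi\big).$$

Theorem 4.2 adds at most $M^{-3}$. By Lemma 4.3 and Assumption 2.1, $R^\pi\ge M^{-3}/3$. So the additive terms total at most $15R^\pi$, and the claim follows because $4\Omega^4\ge15$. $\square$

**Corollary 4.7 (Approximation Ratios).** *Under the hypotheses of Theorem 4.6, let $J_0$ be the infimum of $(c-\tau)\cdot f$ over nominal flows, and let $P\in\mathcal P_\rho$.*

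(a) *If $J_0$ is finite, then*

$$J(\mathrm{ROB},P)-J_0\le(1+\alpha)\big(J^*(P)-J_0\big).$$

(b) *If the network is synchronous and the clock is chosen with $\tau=0$, then*

$$J(\mathrm{ROB},P)-J_{\rm nom}\le(1+\alpha)\big(J^*(P)-J_{\rm nom}\big).$$

(c) *Suppose that $c_e\ge\sum_ih_i|A_{ie}|L_{ie}$ for every link, so that stock in transit pays at least the holding cost of its destination. Then, for any topology and lead times, the zero clock gives*

$$J(\mathrm{ROB},P)\le(1+\alpha)\,J^*(P).$$

(d) *Statements (a)–(c) hold with $\rho=1$ if $J(\mathrm{ROB},P)$ is replaced by $\sup_{P\in\mathcal P}J(\mathrm{ROB},P)$ and $J^*(P)$ by the minimax value $\inf_\pi\sup_{P\in\mathcal P}J(\pi,P)$.*

*Proof.* We have $0\le\tau\cdot f^\pi\le c\cdot f^\pi-J_0$. So the bound of Theorem 4.6, less $J_0$, is at most $(1+\alpha)(c\cdot f^\pi+R^\pi-J_0)$. This is at most $(1+\alpha)(J(\pi,P)-J_0)$, which proves (a). In (b), $J_0=J_{\rm nom}$. In (c), $J_0\ge0$. For (d), the minimax value is at least $J^*(P)$ for the law of independent uniform signs, which belongs to $\mathcal P_1$. $\square$

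**Remarks.**

1. When $\tau=0$, the competitor's spending on purchasing, freight and expediting enters Theorem 4.6 with coefficient one. Only its holding and shortage cost is multiplied by $\alpha$.

2. In the networks of Bertsimas and Thiele, goods received at an intermediate installation stay there for at least one period. With costs charged at the installation level, this amounts to a lead time of one whose holding cost is added to $c_e$. Part (c) thus covers the stationary versions of their general supply chains, with link capacities and without fixed costs.

3. The equality $J_0=J_{\rm nom}$ can hold without synchrony. It suffices that some optimal nominal flow has $\tau\cdot f=0$ and remains optimal for the costs $c-\tau$. An example is an uncapacitated tree with added expediting or transshipment links whose reduced costs are at least $\tau_e$.

4. Some dependence on $\rho$ is unavoidable for a policy that does not know the law. If all deviations vanish, then $J^*=J_{\rm nom}$.

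## 5. Implementation and Sharpness

### 5.1. Size of the Robust Problem

A dyadic response is determined by its values at the $1+30\log_2M$ powers of two. Condition (4) sets some of these values to zero. On each piece, the contributions to $\Phi_k^2$ and $\Psi_i^2$ are explicit convex quadratics in the two end values. So (5) is a second-order cone program whose size is polynomial in $N$, $E$, $S$, $K$ and $\log M$.

The proof of Theorem 4.2 applies to any feasible solution, with its objective value in place of $Z$. An approximately optimal feasible solution may therefore be used.

By (6), shipments are affine in $O(\log M)$ moving averages of each modified deviation. Running the policy as described takes a number of operations per period that is polynomial in $M$, but not in $\log M$. We have not optimized the constants or the exponent in $H$, and they are far too large for direct use. We report no computations.

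### 5.2. Sharpness of the Ratio

The following example uses links that move several items at once.

**Proposition 5.1 (The Order $\log^2M$ Is Attained).** *For every $m\ge1$ there is a synchronous instance with $M=16^m$ and $J_{\rm nom}=0$ such that, with the zero clock,*

$$J(\mathrm{ROB},P)\ge(\ln M)^2J^*(P)\quad\text{for every }P\in\mathcal P.$$

*Proof.* Take $m$ sinks, with $\bar w=0$ and $\hat w^s$ the $s$th unit vector. Let $\mathcal V$ be a $1/2$-net of the unit sphere of $\mathbb R^m$ with at most $5^m$ points. Its convex hull contains the ball of radius $1/2$.

For each $v\in\mathcal V$, add one installation, which stores *kits*, and three links:

- *buying* adds the vector $v$ to the sinks;
- *packing* removes $v$ from the sinks and creates one kit;
- *unpacking* reverses packing.

The buying links share a capacity of one. All lead times are zero, $h_i=p_i=1$, and $c_e=1/M$. Assumption 2.1 holds.

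Associate with each installation a unit vector $v_i$, namely the coordinate vector of a sink or the vector $v$ of a kit. Let $X=\sum_iv_ix_i$. Packing and unpacking leave $X$ unchanged.

*A good policy.* In period $t$, buy so as to move $X(t-1)$ toward the origin by $\min(\|X(t-1)\|,1/2)$. Call the result $Y(t)$. Unpack all kits, and repack $Y(t)$ into kits of total amount at most $2\|Y(t)\|$. The sinks end the period at $-z(t)$. We have

$$\|X(t-1)\|^2\ge\|Y(t)\|^2+\|Y(t)\|,\qquad \mathbb E\|X(t)\|^2\le\mathbb E\|Y(t)\|^2+m.$$

So $\mathbb E\|Y(t)\|$ has long-run average at most $m$. Hence $J^*(P)\le3m+(1+4m)/M\le4m$.

*The robust problem.* Let $(f,U)$ be feasible in (5). Let $B(j)$ be the $m\times m$ matrix whose $s$th column is $\sum_iv_i(A_iU_s(j)-\hat w_i^s)$. Then $B(1)=-I$ and $B(H)=0$. Form the block rows

$$\mathbf B=[B(1),\dots,B(H)],\qquad \mathbf D=[B(2)-B(1),\dots,B(H)-B(H-1)].$$

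The matrix $\mathbf B$ is a sum of rank-one matrices with norms $\Psi_i(U)$. Its nuclear norm therefore satisfies $\|\mathbf B\|_*\le\sum_i\Psi_i(U)$.

Similarly, $\mathbf D$ is a sum of rank-one matrices, one for each buying link $e$. By the nonnegativity row of $e$, the norm of that matrix is at most $f_e/\Omega$. Hence $\|\mathbf D\|_*\le1/\Omega$.

It follows that $\|y^\top\mathbf D\|\le2/(m\Omega)$ for all unit vectors $y$ in some subspace of dimension at least $m/2$. For such $y$,

$$1=\sum_{j=2}^H\Big(\|y^\top B(j-1)\|^2-\|y^\top B(j)\|^2\Big)\le2\,\|y^\top\mathbf D\|\,\|y^\top\mathbf B\|.$$

So $\mathbf B$ has at least $m/2$ singular values of size at least $m\Omega/4$. This gives $Z\ge m^2\Omega^2/8$. By Theorem 4.2,

$$J(\mathrm{ROB},P)\ge m^2\Omega^2/9\ge\frac{m\Omega^2}{36}\,J^*(P).$$

Finally, $m=\ln M/\ln16$ and $\Omega^2=1470\ln M$, so $m\Omega^2/36\ge(\ln M)^2$. $\square$

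The proposition concerns the policy ROB. It does not rule out a better ratio for other policies, or for single-item networks.

## 6. Conclusions

For stationary networks with linear costs, spare capacity, and independent bounded deviations that are not too concentrated at zero, one robust problem of polynomial size comes within a squared logarithm of dynamic programming. In synchronous networks this holds for the part of the cost that uncertainty causes. In all other networks it holds for the total cost, once stock in transit is charged. The reason is that any policy can be linearized and then slowed down, and slowing down costs stock but no capacity.

The argument does not cover fixed ordering costs, storage limits or time-varying means, all of which the formulation of Bertsimas and Thiele can represent. We also leave open whether the term $\tau\cdot f^\pi$ can be removed for every network, and whether some other tractable policy achieves a constant ratio.

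## References

Ben-Tal, A., B. Golany, S. Shtern. 2009. Robust multi-echelon multi-period inventory control. *Eur. J. Oper. Res.* **199** 922–935.

Ben-Tal, A., A. Goryashko, E. Guslitzer, A. Nemirovski. 2004. Adjustable robust solutions of uncertain linear programs. *Math. Programming* **99** 351–376.

Ben-Tal, A., A. Nemirovski. 2000. Robust solutions of linear programming problems contaminated with uncertain data. *Math. Programming* **88** 411–424.

Bertsimas, D., V. Goyal, X. A. Sun. 2011. A geometric characterization of the power of finite adaptability in multistage stochastic and adaptive optimization. *Math. Oper. Res.* **36** 24–54.

Bertsimas, D., D. A. Iancu, P. A. Parrilo. 2010. Optimality of affine policies in multistage robust optimization. *Math. Oper. Res.* **35** 363–394.

Bertsimas, D., A. Thiele. 2006. A robust optimization approach to inventory theory. *Oper. Res.* **54** 150–168.

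Bienstock, D., N. Özbay. 2008. Computing robust basestock levels. *Discrete Optim.* **5** 389–414.

Caldentey, R., A. Giloni, C. Hurvich, P. Talwai, Y. Zhang. 2026. Binomial smoothing for inventory and information control in supply chains. arXiv:2606.10342.

Chen, X., M. Sim, P. Sun, J. Zhang. 2008. A linear decision-based approximation approach to stochastic programming. *Oper. Res.* **56** 344–357.

Clark, A., H. Scarf. 1960. Optimal policies for a multi-echelon inventory problem. *Management Sci.* **6** 475–490.

DeValve, L., J. Myles. 2025. Approximation algorithms for dynamic inventory management on networks. *Management Sci.*

El Housni, O., V. Goyal. 2021. On the optimality of affine policies for budgeted uncertainty sets. *Math. Oper. Res.* **46** 674–711.

Graves, S. C., D. B. Kletter, W. B. Hetzel. 1998. A dynamic model for requirements planning with application to supply chain optimization. *Oper. Res.* **46** S35–S49.

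Harrison, J. M. 1988. Brownian models of queueing networks with heterogeneous customer populations. *Stochastic Differential Systems, Stochastic Control Theory and Applications*. Springer, New York, 147–186.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

Hu, M. 2026a. A 5/2 guarantee for echelon stock $(s,S)$ policies in one-warehouse multi-retailer systems. arXiv:2611.22468.

Hu, M. 2026b. An $e/(e-1)$ guarantee for capped base-surge or dual-index policies in periodic-review dual-sourcing. arXiv:2612.43377.

Kuhn, D., W. Wiesemann, A. Georghiou. 2011. Primal and dual linear decision rules in stochastic and robust optimization. *Math. Programming* **130** 177–209.

Levi, R., R. Roundy, V. A. Truong, X. Wang. 2017. Provably near-optimal balancing policies for multi-echelon stochastic inventory control models. *Math. Oper. Res.* **42** 256–276.

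Szarek, S. J. 1976. On the best constants in the Khinchin inequality. *Studia Math.* **58** 197–208.

Talagrand, M. 1996. How much are increasing sets positively correlated? *Combinatorica* **16** 243–258.
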